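\documentclass[11pt]{article}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Pfin}{\mathcal{P}_{\mathrm{fin}}}
\newcommand{\Psm}{\mathcal{P}_{\mathrm{sm}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
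\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}

\title{No Distribution-Free Gain from Correcting Convexity Bias:\\
Admissibility of the Plug-in Estimate for\\ Convex Functions with Regular Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma and Ying showed that bias correction lowers the mean squared error of the plug-in estimate of a convex function at an unknown mean, if the sample is large and the noise moments satisfy an inequality. We show that every method needs some restriction on the noise. Let $F$ be convex on an open convex set, and suppose that $F$ has no minimizer or grows like a power near its minimizers. Then, in every dimension and for every sample size, the plug-in estimate is admissible: an estimator that is never worse must coincide with it. This holds over finitely supported distributions, and also over smooth compactly supported densities. It holds as well for $C^2$ functions, convex or not, whose critical points are isolated and have nonzero Hessian. For $C^3$ functions with positive definite Hessian and distributions on a generic finite set, we also show that a gain of order $n^{-2}$ on an open set of distributions forces a loss of the same order elsewhere.
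\end{abstract}

\section{Introduction}
Let $\bx_1,\dots,\bx_n$ be independent observations from an unknown distribution $\mu$ with mean $\bx^*$, and let $F$ be a known convex function. The plug-in estimate of $F(\bx^*)$ is $F(\bar\bx)$, where $\bar\bx$ is the sample mean. By Jensen's inequality it is too large on average. Since the sign of the bias is known in advance, one may expect that a suitable correction always helps.

Ma and Ying~\cite{MY} proposed two such corrections, which shift or scale $F(\bar\bx)$ by an amount computed with the bootstrap. Under smoothness and moment assumptions, they proved that shifting with at least $C_Kn$ resamples lowers the mean squared error for large $n$, provided that
\begin{equation}\label{eqn:MY}
\frac{\sigma_2^2}{4}+\sigma_3+\sigma_4-\frac{\sigma_1}{C_K}>0 .
\end{equation}
The $\sigma_i$ are contractions of the first three derivatives of $F$ at $\bx^*$ with the second and third central moments of $\mu$. Scaling has a similar condition. In both cases the guaranteed gain has order $n^{-2}$.

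Condition~\eqref{eqn:MY} involves the unknown distribution. This paper asks whether a better method could dispense with it, and be used with no risk of doing worse than $F(\bar\bx)$. The answer is negative, even for methods that are tailored to $F$ and have unlimited computation. Informally, our main result (Theorem~\ref{thm:exact}) is the following.

\begin{theorem}[Informal main theorem]
Let $F$ be convex on an open convex set $\Omega\subset\RR^d$, and suppose that it has no minimizer or grows like a power near its minimizers. Let $n\geq1$. If an estimator $T$ satisfies
\begin{equation*}
\EE\big(T-F(\bx^*)\big)^2\leq\EE\big(F(\bar\bx)-F(\bx^*)\big)^2
\end{equation*}
for every finitely supported $\mu$ on $\Omega$, then $T=F(\bar\bx)$. If it does so for every $\mu$ with a smooth compactly supported density, then $T=F(\bar\bx)$ almost everywhere.
\end{theorem}

No differentiability is required. The theorem covers all norms, all convex quadratics, all maxima of finitely many affine functions, and the first five test problems of~\cite{MY}. A second result (Theorem~\ref{thm:second}) concerns the size of the loss. For $C^3$ functions with positive definite Hessian, and distributions on a generic finite set, a gain of order $n^{-2}$ on an open set of distributions is paid for by a loss of order $n^{-2}$ within a fixed compact family.

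Recent work on bias correction mostly studies rates and efficiency. Examples are the analysis of the bootstrap and the jackknife in the binomial model~\cite{JH}, the minimax theory of smooth functionals under Gaussian noise~\cite{KZ}, and debiasing in Banach spaces~\cite{CK}. Minimax lower bounds concern the worst case, so they do not exclude an estimator that is slightly better than $F(\bar\bx)$ at every $\mu$. That is a question of admissibility. In stochastic optimization, admissibility has been studied for the sample average solution, rather than the optimal value~\cite{BNS}.

The closest results come from the stepwise Bayes method~\cite{Johnson,Brown}. It proves nonparametric admissibility for the sample mean, the empirical distribution function and the Kaplan--Meier estimator~\cite{MGV,CohenKuo,MGSV}. The case of affine $F$ is therefore classical. For nonlinear functionals, Meeden, Ghosh and Vardeman~\cite{MGV} obtain admissible estimators as posterior means under Dirichlet weights. For strictly convex $F$, such a posterior mean is larger than $F(\bar\bx)$ on every nonconstant sample. The plug-in estimate of a nonlinear function can in fact be inadmissible: Brown, Chow and Fong~\cite{BCF} showed that the plug-in estimate of the binomial variance is admissible exactly when $n\leq5$. We know of no earlier theorem that gives nonparametric admissibility of $F(\bar\bx)$ for a general class of nonlinear $F$.

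The example of~\cite{BCF} shows that one cannot argue on an arbitrary fixed support, as stepwise Bayes proofs do. Our main new step is to enlarge the support, and then to select a sample that minimizes a Jensen gap. This moves the problem into a small region where $F$ is almost a power of an affine function. Letting probabilities vanish at different rates is borrowed from the stepwise Bayes method, and the final one-dimensional argument is in the spirit of Hodges and Lehmann~\cite{HL}. Theorem~\ref{thm:second} is a form of second-order admissibility~\cite{GS,DG}, proved here against arbitrary estimators. Its proof uses Blyth's method~\cite{Blyth} and the integration by parts behind the van Trees inequality~\cite{GL}.

\section{Problem settings}\label{sec:setting}
Throughout, $\Omega\subset\RR^d$ is open and convex, and it may be bounded. The function $F:\Omega\to\RR$ is known. Concave functions are handled by changing the sign. A \emph{sample} is a tuple $X=(\bx_1,\dots,\bx_n)\in\Omega^n$, and $\bar\bx$ is its mean. Under $\EE_\mu$ the entries of $X$ are i.i.d.\ from $\mu$, and $\bx^*$ always denotes the mean of $\mu$.

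An \emph{estimator} $T$ is a measurable function of $X$ and of independent auxiliary randomness. It may depend on $F$ and $n$ in any way. The shifting, scaling and covariance methods of~\cite{MY} are examples. We call $c=T-F(\bar\bx)$ the \emph{correction}, and define the \emph{excess error}
\begin{equation*}
\Delta(T,\mu)=\EE_\mu\big(T-F(\bx^*)\big)^2-\EE_\mu\big(F(\bar\bx)-F(\bx^*)\big)^2 .
\end{equation*}
When $\mu$ has compact support in $\Omega$ and $\EE_\mu c^2<\infty$, this equals
\begin{equation}\label{eqn:excess}
\Delta_c(\mu):=\EE_\mu\Big[c^2+2c\big(F(\bar\bx)-F(\bx^*)\big)\Big].
\end{equation}

We consider two classes of noise. The class $\Pfin$ consists of the distributions supported on at most $n+2$ points of $\Omega$. The class $\Psm$ consists of the distributions with a $C^\infty$ density compactly supported in $\Omega$. The plug-in estimate is \emph{admissible} over a class if no $T$ has $\Delta(T,\mu)\leq0$ throughout the class with strict inequality somewhere.

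\section{Theoretical results}\label{sec:thm}
\paragraph{Every sample size.}
Our first assumption restricts a convex function only near its minimizers.

\begin{assumption}[Convex, with regular minima]\label{assump:convex}
$F$ is convex. There are $q\geq1$ and a convex function $G:\Omega\to[0,\infty)$ such that, at every minimizer $\bz\in\Omega$ of $F$,
\begin{enumerate}
\item[(i)] $G(\bz+t\by)=tG(\bz+\by)$ for all $t\in[0,1]$ and all sufficiently small $\by$;
\item[(ii)] $F(\bz+\by)-F(\bz)=(1+o(1))\,G(\bz+\by)^q$ as $\by\to0$.
\end{enumerate}
\end{assumption}

A convex function without a minimizer satisfies this with $G=0$. If $F$ has a minimizer $\bz$, the assumption holds in each of the following cases.
\begin{itemize}
\item $F$ has a positive definite Hessian $A$ at $\bz$. Take $q=2$ and $G(\bx)^2=\frac12(\bx-\bz)^TA(\bx-\bz)$.
\item $F$ is a maximum of finitely many affine functions. Take $q=1$ and $G=F-F(\bz)$.
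\item $F(\bx)=F(\bz)+N(\bx-\bz)^q$ for a seminorm $N$. Take $G(\bx)=N(\bx-\bz)$.
\end{itemize}
For smooth functions we can also do without convexity.

\begin{assumption}[Smooth]\label{assump:smooth}
$F$ is $C^2$, its critical points are isolated, and its Hessian is not the zero matrix at any of them. In this case we set $q=2$.
\end{assumption}

\begin{theorem}\label{thm:exact}
Let $F$ satisfy Assumption~\ref{assump:convex} or Assumption~\ref{assump:smooth}. Let $n\geq1$, and let $\cP$ be $\Pfin$ or $\Psm$. If $\Delta(T,\mu)\leq0$ for all $\mu\in\cP$, then $T=F(\bar\bx)$ almost surely under every $\mu\in\cP$.
\end{theorem}

For $\Pfin$ the conclusion determines $T$ at every sample, and for $\Psm$ at almost every sample. Hence the plug-in estimate is admissible over every class that contains $\Pfin$, such as the class with eight finite moments used in~\cite{MY}. It is also admissible over every class of absolutely continuous distributions that contains $\Psm$.

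The theorem implies that any correction is, at some distribution, essentially as harmful as independent noise of the same size.

\begin{corollary}\label{coro:noise}
Let $F$ and $\cP$ be as in Theorem~\ref{thm:exact}. Suppose that $\EE_\mu c^2$ is finite for all $\mu\in\cP$ and positive for some. Then for each $\eps\in(0,1)$ there is $\mu\in\cP$ with $\Delta(T,\mu)>(1-\eps)\EE_\mu c^2$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:exact} there is $\mu\in\cP$ with $\Delta_{\eps c}(\mu)>0$. By~\eqref{eqn:excess}, $\Delta_c(\mu)=\eps^{-1}\Delta_{\eps c}(\mu)+(1-\eps)\EE_\mu c^2$.
\end{proof}

Away from the minimizers, convexity alone is enough.

\begin{corollary}\label{coro:all}
Let $F$ be any convex function on $\Omega$, and suppose that $\Delta(T,\mu)\leq0$ for all $\mu\in\Pfin$. Then $T=F(\bar\bx)$ almost surely at every sample whose convex hull contains no minimizer of $F$.
\end{corollary}
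\begin{proof}
The hull has an open convex neighborhood $\Omega'\subset\Omega$ that contains no minimizer. Local minima of $F$ are global, so the restriction of $F$ to $\Omega'$ has no minimizer. Apply Theorem~\ref{thm:exact} on $\Omega'$.
\end{proof}

\paragraph{Gains and losses of order $n^{-2}$.}
Theorem~\ref{thm:exact} does not bound the absolute size of the loss, and its proof uses distributions with very small atoms. The next theorem shows that the obstruction also appears at the scale of the gains in~\cite{MY}, with atoms bounded away from zero. For a finite set $S$, let $\cP(S)$ be the open simplex of distributions whose support is exactly $S$.

\begin{assumption}\label{assump:second}
$F$ is $C^3$ and $\nabla^2F$ is positive definite on $\Omega$. The finite set $S\subset\Omega$ has at least two points, and for all distinct $\ba,\ba'\in S$,
\begin{equation*}
F(\ba)\neq F(\ba')\qquad\text{and}\qquad\langle\nabla F(\ba),\ba'-\ba\rangle\neq0 .
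\end{equation*}
\end{assumption}

Such an $F$ has level sets of measure zero and at most one critical point. So the two conditions on $S$ hold for Lebesgue almost every choice of its points.

\begin{theorem}\label{thm:second}
Let Assumption~\ref{assump:second} hold. For every nonempty open set $\cU\subset\cP(S)$ and every $\gamma>0$, there are a compact set $\cK\subset\cP(S)$, a number $\gamma'>0$ and an integer $n_0$ such that, for all $n\geq n_0$ and all estimators $T$,
\begin{equation*}
\sup_{\mu\in\cU}\Delta(T,\mu)\leq-\frac{\gamma}{n^2}
\qquad\Longrightarrow\qquad
\sup_{\mu\in\cK}\Delta(T,\mu)\geq\frac{\gamma'}{n^2}.
\end{equation*}
\end{theorem}

\begin{remark}
Suppose that $n^2\Delta(T_n,\mu)$ converges to a finite limit $D(\mu)$, uniformly on compact subsets of $\cP(S)$. Then $D$ is continuous, and Theorem~\ref{thm:second} shows that $D\leq0$ forces $D\equiv0$. Any method with such an expansion and a nonzero gain therefore needs a condition like~\eqref{eqn:MY}. The theorem does not exclude gains that are only pointwise in $\mu$, with no local uniformity. Also, $\gamma'$ may be much smaller than $\gamma$.
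\end{remark}

\subsection{Proof sketch of Theorem~\ref{thm:exact}}
Suppose that a nonzero correction $c$ never increases the error. We choose an auxiliary convex function $\phi$. Subtracting a supporting affine function from $\phi$ and taking a small sublevel set gives a convex set, which we call a \emph{window}. Every point has a window on which $F$ is either constant or, after rescaling, close to a power of an affine function. We cover a convex body by finitely many windows. For each window, we add to the support two points $\bu,\bv$ where $F$ takes its extreme values on that window.

Among the samples from this finite support with $c\neq0$, we take one with the least Jensen gap for $\phi$, and look at a window around its mean. We put almost all the probability on the two points $\bu,\bv$ of this window. The other probabilities tend to zero at rates determined by $\phi$. Minimality of the gap forces the most likely samples with $c\neq0$ to have their means in the same window.

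In the limit we are left with a binomial problem in which the target is close to $p^r$. An integral representation shows that no correction helps in this problem, and a compactness argument shows that this survives small perturbations. The case of smooth densities follows by mollification. The full proof is in Section~\ref{sec:pf}.

\section{Examples}\label{sec:ex}
We first apply Theorem~\ref{thm:exact}, and then give two smaller noise classes over which its conclusion fails.

\subsection{The test problems of Ma and Ying}
Problems P1 and P5 of~\cite{MY} are convex quadratics, and P2 is the fourth power of a norm. Problem P3 is $\sum_i(b_ix_i+c_i/x_i)$ with positive coefficients, which has a positive definite Hessian on the positive orthant. Problem P4 is, up to sign, $\frac12\bb^TA^{-1}\bb$ as a function of a positive definite matrix $A$. It is convex and, for $\bb\neq0$, has no minimizer. All five satisfy Assumption~\ref{assump:convex}. For each of them and each $n$, a method that is strictly better than the plug-in estimate at some noise distribution is strictly worse at another.

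\subsection{Symmetric noise}
Let $F(\bx)=\|\bx\|^2$ and $n\geq2$. The covariance method of~\cite{MY} gives the unbiased estimator $U=\frac1{n(n-1)}\sum_{i\neq j}\langle\bx_i,\bx_j\rangle$. Let $\by=\bx_1-\bx^*$ have covariance $M$ and a finite fourth moment. Expanding both squared errors gives
\begin{equation*}
\Delta(U,\mu)=\frac{2\tr(M^2)}{n(n-1)}
-\frac{\EE\|\by\|^4+(n-1)\big((\tr M)^2+2\tr(M^2)\big)}{n^3}
-\frac{4}{n^2}\EE\big[\langle\bx^*,\by\rangle\|\by\|^2\big].
\end{equation*}
If $\mu$ is symmetric about $\bx^*$, the last term vanishes. Since $\EE\|\by\|^4\geq(\tr M)^2\geq\tr(M^2)$, we then have
\begin{equation*}
\Delta(U,\mu)\leq-\frac{n^2-5n+2}{n^3(n-1)}\tr(M^2),
\end{equation*}
which is negative for $n\geq5$ and $M\neq0$. So the plug-in estimate is inadmissible over symmetric distributions. At $\mu=N(0,I)$ its mean squared error is $(d+2)(n-1)/(2n)$ times that of $U$. Once skewed noise is allowed, Theorem~\ref{thm:exact} says that no part of this gain can be kept without a loss somewhere.

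\subsection{A fixed two-point support}
Let $F(x)=x^2-x$, with observations restricted to $\{0,1\}$. By~\cite{BCF}, the plug-in estimate is inadmissible for $n\geq6$. Proposition~\ref{prop:finite} below shows that adding finitely many possible values restores admissibility. It matters, therefore, that the observations may range over a convex set. For this reason Theorem~\ref{thm:exact} does not cover the entropy and Wasserstein problems P6 and P7 of~\cite{MY}, where every observation is a point mass.

\section{Summary}
For convex functions with regular minima, and for the smooth functions of Assumption~\ref{assump:smooth}, no estimator improves on the plug-in estimate over all noise distributions, at any sample size. Under Assumption~\ref{assump:second}, gains of order $n^{-2}$ on an open set also force losses of that order. Bias correction remains useful, but a guarantee that it does no harm must rest on an assumption about the noise.

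One case is left open. We do not know whether Theorem~\ref{thm:exact} holds for a convex function with arbitrary behavior at its minimizers. By Corollary~\ref{coro:all}, an improvement over $\Pfin$ could only change the estimate on samples whose convex hull contains a minimizer.

\section{Proof of Theorem~\ref{thm:exact}}\label{sec:pf}
\subsection{Notations}
We write $t_+=\max(t,0)$, and $\delta_{\ba}$ for the point mass at $\ba$. The one-sided derivative of a function $H$ at $\bz$ in the direction $\be$ is $H'(\bz;\be)$. If $H$ is convex on $\Omega$ and $\bz\in\Omega$, then
\begin{equation}\label{eqn:max}
H'(\bz;\be)=\max_{\bg\in\partial H(\bz)}\langle\bg,\be\rangle ,
\end{equation}
where $\partial H(\bz)$ is the set of subgradients~\cite[Theorem 23.4]{Rock}. Under either assumption, $F$ is Lipschitz on compact subsets of $\Omega$.

\subsection{Main proof}
We deduce the theorem from a statement about finite supports.

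\begin{proposition}\label{prop:finite}
Let $F$ satisfy Assumption~\ref{assump:convex} or~\ref{assump:smooth}, and let $n\geq1$. Every finite set $S_0\subset\Omega$ is contained in a finite set $S\subset\Omega$ with the following property. If $c:S^n\to\RR$ satisfies $\Delta_c(\mu)\leq0$ for all $\mu\in\Pfin$ supported in $S$, then $c\equiv0$.
\end{proposition}

The next three steps prove the proposition. They use Lemmas~\ref{lm:binomial} and~\ref{lm:window} from Section~\ref{ssec:lemmas}.

\subsubsection{Choice of the support}
Take a compact convex set $C\subset\Omega$ that contains $S_0$ and has nonempty interior. Let $\eps$ be the smaller of the constants $\eps(n,1)$ and $\eps(n,q)$ of Lemma~\ref{lm:binomial}. Lemma~\ref{lm:window} gives a convex function $\phi$ and, for each $\bz\in C$, a function $h_{\bz}$, a level $\delta_{\bz}>0$ and two points $\bu_{\bz},\bv_{\bz}$. (Until the definition of $\mu_t$ below, $\delta$ denotes such a level and not a point mass.)

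The sets $\{\bx\in C:h_{\bz}(\bx)<\delta_{\bz}/n\}$ are relatively open and cover $C$. Choose a finite subcover. Let $S\subset C$ consist of $S_0$ and the points $\bu_{\bz},\bv_{\bz}$ belonging to this subcover. Note that $S$ does not depend on $c$.

Now let $c$ satisfy the hypothesis, and let $c_{\rm sym}$ be its average over permutations of the sample. Then $\Delta_c(\mu)=\Delta_{c_{\rm sym}}(\mu)+\EE_\mu(c-c_{\rm sym})^2$, so $c_{\rm sym}$ also satisfies the hypothesis. If $c_{\rm sym}\equiv0$, the same identity gives $\EE_\mu c^2=0$ for all the distributions considered, and hence $c\equiv0$. We may therefore assume that $c$ is symmetric. Suppose, for a contradiction, that
\begin{equation*}
\cN=\{X\in S^n:c(X)\neq0\}
\end{equation*}
is nonempty.

\subsubsection{Localization by the Jensen gap}
Let $Y=(\by_1,\dots,\by_n)$ minimize
\begin{equation*}
\gap(X)=\frac1n\sum_{i=1}^n\phi(\bx_i)-\phi(\bar\bx)
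\end{equation*}
over $\cN$. Its mean $\bar\by$ lies in one set of the subcover. Write $h,\delta,\bu,\bv$ for the corresponding objects, and $\Sigma=\{\bx\in C:h(\bx)\leq\delta\}$ for the window. Thus $h\geq0$, $h(\bar\by)<\delta/n$, and $\Sigma$ is convex. Since $\phi-h$ is affine, the gap is unchanged when $\phi$ is replaced by $h$. Define
\begin{equation*}
W(X)=\frac1n\sum_{i=1}^n\max\{h(\bx_i),\delta\}.
\end{equation*}
We claim that
\begin{equation}\label{eqn:claim}
\text{every minimizer $X$ of $W$ over $\cN$ has $\bar\bx\in\Sigma$.}
\end{equation}
If all the $\by_i$ lie in $\Sigma$, then $W(X)\leq W(Y)=\delta$. So all the $\bx_i$ lie in $\Sigma$, and so does $\bar\bx$. Otherwise at most $n-1$ of the $\by_i$ lie in $\Sigma$. For each of these, taking the maximum with $\delta$ adds at most $\delta$. Hence
\begin{equation*}
\gap(X)+h(\bar\bx)\leq W(X)\leq W(Y)\leq\gap(Y)+h(\bar\by)+\frac{n-1}{n}\delta\leq\gap(Y)+\delta .
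\end{equation*}
Since $\gap(X)\geq\gap(Y)$, we get $h(\bar\bx)\leq\delta$. This proves~\eqref{eqn:claim}.

\subsubsection{Reduction to a binomial problem}
Set $w(\bu)=w(\bv)=0$. For the other points $\ba\in S$, set $w(\ba)=(h(\ba)-\delta)_++\xi_{\ba}$, where the $\xi_{\ba}>0$ are chosen so that these numbers $w(\ba)$ are linearly independent over the rationals. Let $w(X)=\sum_iw(\bx_i)$. Because $\bu,\bv\in\Sigma$, the difference between $w(X)$ and $n(W(X)-\delta)$ is at most $n\max_{\ba}\xi_{\ba}$. As $\cN$ is finite, we can take the $\xi_{\ba}$ so small that every minimizer of $w$ over $\cN$ also minimizes $W$.

Let $w_*=\min_{\cN}w$. By rational independence, all samples with $w(X)=w_*$ have the same multiset $R$ of entries outside $\{\bu,\bv\}$. Let $m=n-|R|$. For $0\leq k\leq m$, let $X^{(k)}$ consist of $R$, $k$ copies of $\bv$ and $m-k$ copies of $\bu$. Let $\bar\bx^{(k)}$ be its mean, and $\omega_k>0$ the number of its distinct orderings. The set $I=\{k:c(X^{(k)})\neq0\}$ is nonempty, and~\eqref{eqn:claim} gives
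\begin{equation}\label{eqn:inside}
\bar\bx^{(k)}\in\Sigma\qquad\text{for all }k\in I .
\end{equation}

For $p\in(0,1)$ and small $t>0$, consider the distribution
\begin{equation*}
\mu_t=\Big(1-\sum_{\ba}t^{w(\ba)}\Big)\big((1-p)\delta_{\bu}+p\,\delta_{\bv}\big)+\sum_{\ba}t^{w(\ba)}\delta_{\ba},
\end{equation*}
where $\ba$ runs over the distinct points of $R$. It has at most $n+2$ atoms. As $t\to0$, its mean tends to $\bx_p=(1-p)\bu+p\bv\in\Sigma$, and a sample $X$ from its support has probability of order $t^{w(X)}$. Samples outside $\cN$ contribute nothing to~\eqref{eqn:excess}. Dividing $\Delta_c(\mu_t)\leq0$ by $t^{w_*}$ and letting $t\to0$, we obtain, for every $p\in(0,1)$,
\begin{equation}\label{eqn:limit}
\sum_{k\in I}\omega_k\,c(X^{(k)})\Big(c(X^{(k)})+2\big(F(\bar\bx^{(k)})-F(\bx_p)\big)\Big)p^k(1-p)^{m-k}\leq0 .
\end{equation}

If $F$ is constant on $\Sigma$, the left side is positive, which is a contradiction. Otherwise, let $\tilde F,\lambda,r$ be as in Lemma~\ref{lm:window}, and put
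\begin{equation*}
c_k=\frac{c(X^{(k)})}{F(\bv)-F(\bu)},\qquad f_k=\tilde F(\bar\bx^{(k)}),\qquad y_k=\lambda(\bar\bx^{(k)}),\qquad f(p)=\tilde F(\bx_p).
\end{equation*}
Since $\lambda$ is affine with $\lambda(\bu)=0$ and $\lambda(\bv)=1$, we have $y_k=y_0+k/n$ and $\lambda(\bx_p)=p$. By~\eqref{eqn:inside} and~\eqref{eqn:window}, these data satisfy the hypotheses of Lemma~\ref{lm:binomial}. Its conclusion contradicts~\eqref{eqn:limit} divided by $(F(\bv)-F(\bu))^2$. This proves Proposition~\ref{prop:finite}.

\subsubsection{Putting together}
Let $\Delta(T,\mu)\leq0$ on $\cP$. Then $\EE_\mu c^2<\infty$ on $\cP$. Let $\bar c$ be the average of $c$ over the auxiliary randomness. We have $\Delta_c(\mu)=\Delta_{\bar c}(\mu)+\EE_\mu(c-\bar c)^2$. As with symmetrization, it is enough to show that $\bar c$ vanishes. So assume that $c$ is a function of $X$ alone.

If $\cP=\Pfin$, apply Proposition~\ref{prop:finite} with $S_0$ the set of entries of an arbitrary sample. This gives $c\equiv0$.

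Now let $\cP=\Psm$. Each compact subset of $\Omega$ admits a density in $\Psm$ that is bounded below on it, so $c\in L^2_{\rm loc}(\Omega^n)$. Let $\bm\zeta_1,\dots,\bm\zeta_n$ be i.i.d., with a smooth symmetric density supported in the unit ball. For small $s>0$, put
\begin{equation*}
c_s(X)=\EE_{\bm\zeta}\,c(\bx_1+s\bm\zeta_1,\dots,\bx_n+s\bm\zeta_n).
\end{equation*}
Fix $X_0\in\Omega^n$, and let $S$ be the set that Proposition~\ref{prop:finite} gives for its entries. On a compact convex neighborhood of $S$ in $\Omega$, let $F$ have oscillation $B$ and Lipschitz constant $L$.

For any $\mu$ supported in $S$, let $\mu^s$ be the law of $\bx_1+s\bm\zeta_1$. For small $s$ it lies in $\Psm$, and it has the same mean as $\mu$. From $\Delta_c(\mu^s)\leq0$ and the Cauchy--Schwarz inequality, $\EE_{\mu^s}c^2\leq4B^2$. Jensen's inequality gives $\EE_\mu c_s^2\leq\EE_{\mu^s}c^2$. The perturbation changes $F(\bar\bx)$ by at most $Ls$. Therefore
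\begin{equation*}
\EE_\mu c_s^2\leq4B^2\qquad\text{and}\qquad\Delta_{c_s}(\mu)\leq\Delta_c(\mu^s)+4BLs\leq4BLs .
\end{equation*}
The first bound, with $\mu$ uniform on $S$, shows that $c_s$ stays bounded on the finite set $S^n$ as $s\to0$. By the second, every limit point satisfies the hypothesis of Proposition~\ref{prop:finite}, and so is zero. Hence $c_s(X_0)\to0$ for every $X_0$. But $c_s\to c$ at every Lebesgue point of $c$. So $c=0$ almost everywhere, and Theorem~\ref{thm:exact} is proved. \qed

\subsection{Lemmas}\label{ssec:lemmas}
The first lemma treats binomial problems that are close to the estimation of $p^r$.

\begin{lemma}\label{lm:binomial}
For every integer $n\geq1$ and real $r\geq1$, there is $\eps=\eps(n,r)>0$ with the following property. Let $0\leq m\leq n$, let $I\subset\{0,\dots,m\}$ be nonempty, and let $y_k=y_0+k/n$ with $y_0\in\RR$. Let $f$ be continuous on $[0,1]$, with $f(0)=0$, $f(1)=1$ and $|f(p)-p^r|\leq\eps$. For each $k\in I$, let
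\begin{equation*}
\omega_k>0,\qquad c_k\neq0,\qquad 0\leq f_k\leq1,\qquad-\eps\leq y_k\leq1+\eps,\qquad|f_k-(y_k)_+^r|\leq\eps .
\end{equation*}
Then there is $p\in(0,1)$ with
\begin{equation}\label{eqn:binomial}
\sum_{k\in I}\omega_kc_k\big(c_k+2(f_k-f(p))\big)p^k(1-p)^{m-k}>0 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that there are counterexamples along a sequence $\eps\to0$. We may assume that they share $m$ and $I$. Let $k_-=\min I$ and $k_+=\max I$.

In each counterexample, the sum in~\eqref{eqn:binomial} is nonpositive on $(0,1)$. Dividing by $p^{k_-}$ and letting $p\to0$ gives $c_{k_-}(c_{k_-}+2f_{k_-})\leq0$. Since $f_{k_-}\geq0$, this forces $c_{k_-}<0$. In the same way, $p\to1$ and $f_{k_+}\leq1$ force $c_{k_+}>0$.

Put $a_k=\omega_kc_k/\sum_{j\in I}\omega_j|c_j|$, and discard the positive terms containing $c_k^2$. Pass to a subsequence along which the $a_k$ and $y_0$ converge, and keep the same names for the limits. Then $\sum_k|a_k|=1$, $a_{k_-}\leq0\leq a_{k_+}$, $y_k\in[0,1]$ for $k\in I$, and
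\begin{equation}\label{eqn:power}
\sum_{k\in I}a_k(y_k^r-p^r)p^k(1-p)^{m-k}\leq0\qquad\text{for all }p\in(0,1).
\end{equation}
Within $I$, the equality $y_k=0$ is possible only for $k=k_-$, and $y_k=1$ only for $k=k_+$. In both cases the corresponding term of~\eqref{eqn:power} is nonnegative. So~\eqref{eqn:power} remains true when $I$ is replaced by $I^\circ=\{k\in I:0<y_k<1\}$.

Define $p(s)$ by $p/(1-p)=e^{s/n}$, and multiply the inequality for $I^\circ$ by $e^{y_0s}(1-p)^{-m}$. This gives
\begin{equation}\label{eqn:volterra}
g(s)\leq p(s)^rP(s)\quad(s\in\RR),\qquad\text{where}\quad
g(s)=\sum_{k\in I^\circ}a_ky_k^re^{y_ks},\quad P(s)=\sum_{k\in I^\circ}a_ke^{y_ks}.
\end{equation}
Since $y_k>0$ on $I^\circ$, the gamma integral yields
\begin{equation}\label{eqn:gamma}
P(s)=\frac1{\Gamma(r)}\int_0^\infty t^{r-1}g(s-t)\,dt .
\end{equation}

Suppose that $a_k\neq0$ for some $k\in I^\circ$. For the smallest such $k$, letting $s\to-\infty$ in~\eqref{eqn:volterra} gives $a_ky_k^r\leq0$. So $g$ is negative near $-\infty$. For the largest such $k$, letting $s\to+\infty$ gives $a_k(y_k^r-1)\leq0$. So $g$ is positive near $+\infty$. Let $s_0$ be the first zero of $g$. Then $P(s_0)<0$ by~\eqref{eqn:gamma}, and~\eqref{eqn:volterra} fails at $s_0$.

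Hence $a_k=0$ on $I^\circ$. The remaining terms of~\eqref{eqn:power} are nonnegative with a nonpositive sum, so their coefficients vanish too. This contradicts $\sum_k|a_k|=1$.
\end{proof}

The second lemma constructs the windows. At a kink, $F$ is not close to an affine function on any small ball. We therefore use sublevel sets, which adapt their shape to $F$.

\begin{lemma}\label{lm:window}
Let $F$ satisfy Assumption~\ref{assump:convex} or~\ref{assump:smooth}. Let $C\subset\Omega$ be compact and convex with nonempty interior, and let $\eps>0$. There is a continuous convex function $\phi$ on $C$ with the following property. For each $\bz\in C$, there are a function $h\geq0$ with $h(\bz)=0$ and $\phi-h$ affine, a number $\delta>0$, and distinct points $\bu,\bv$ of $\Sigma=\{\bx\in C:h(\bx)\leq\delta\}$, such that one of the following holds.
\begin{enumerate}
\item[(a)] $F$ is constant on $\Sigma$.
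\item[(b)] $F(\bu)\neq F(\bv)$, and there are $r\in\{1,q\}$ and an affine function $\lambda$ with $\lambda(\bu)=0$ and $\lambda(\bv)=1$, such that $\tilde F=(F-F(\bu))/(F(\bv)-F(\bu))$ satisfies
\begin{equation}\label{eqn:window}
0\leq\tilde F\leq1,\qquad-\eps\leq\lambda\leq1+\eps,\qquad|\tilde F-\lambda_+^r|\leq\eps\qquad\text{on }\Sigma .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Under Assumption~\ref{assump:convex}, let $\phi(\bx)=\|\bx\|^2+F(\bx)+G(\bx)$. Under Assumption~\ref{assump:smooth}, let $\phi(\bx)=\|\bx\|^2+\sum_j\|\bx-\bz_j\|$, where the $\bz_j$ are the finitely many critical points of $F$ in $C$. In both cases $\phi$ is a sum of convex functions $\phi_i$.

Fix $\bz\in C$. Call a unit vector $\be$ \emph{feasible} if $\bz+t\be\in C$ for small $t>0$. Given a feasible $\be$, use~\eqref{eqn:max} to choose $\bg_i\in\partial\phi_i(\bz)$ with $\langle\bg_i,\be\rangle=\phi_i'(\bz;\be)$. Set
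\begin{equation*}
h(\bx)=\sum_i\big(\phi_i(\bx)-\phi_i(\bz)-\langle\bg_i,\bx-\bz\rangle\big),\qquad\Sigma_\delta=\{\bx\in C:h(\bx)\leq\delta\}.
\end{equation*}
Each summand is nonnegative. So on $\Sigma_\delta$ each $\phi_i$ is within $\delta$ of an affine function, and $\|\bx-\bz\|\leq\sqrt\delta$. By the choice of the $\bg_i$, we also have $h(\bz+t\be)=o(t)$ as $t\downarrow0$. In the rest of the proof, $\delta\to0$ and error terms are uniform on $\Sigma_\delta$.

\emph{A sufficient condition for (b).} Let $H$ be a continuous function with $H'(\bz;\be)\neq0$ that is within $O(\delta)$ of an affine function on $\Sigma_\delta$. Let $D_\delta$ be the oscillation of $H$ on $\Sigma_\delta$, and put $\tilde H=(H-\min_{\Sigma_\delta}H)/D_\delta$. For each fixed $A>0$, the point $\bz+A\delta\be$ lies in $\Sigma_\delta$ for small $\delta$. Hence $\liminf D_\delta/\delta\geq A|H'(\bz;\be)|$, and so $\delta/D_\delta\to0$. It follows that $\tilde H=\ell_\delta+o(1)$ for some affine function $\ell_\delta$.

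Suppose also that there are constants $\alpha_\delta$ and $\beta_\delta\neq0$ with
\begin{equation}\label{eqn:model}
(F-\alpha_\delta)/\beta_\delta=\tilde H^r+o(1).
\end{equation}
Let $\bu$ minimize and $\bv$ maximize the left side over $\Sigma_\delta$. The two extreme values are $o(1)$ and $1+o(1)$. Therefore $0\leq\tilde F\leq1$, $\tilde F=\tilde H^r+o(1)$, $\tilde H(\bu)=o(1)$ and $\tilde H(\bv)=1+o(1)$. The affine function $\lambda=(\ell_\delta-\ell_\delta(\bu))/(\ell_\delta(\bv)-\ell_\delta(\bu))$ then equals $\tilde H+o(1)$. So (b) holds for small $\delta$.

It remains to choose $\be$, $H$ and $r$.

\emph{Case 1: $F'(\bz;\be)\neq0$ for some feasible $\be$.} Take $H=F$ and $r=1$, so that~\eqref{eqn:model} holds exactly. Under Assumption~\ref{assump:convex}, $F$ is within $\delta$ of an affine function because it is one of the $\phi_i$. Under Assumption~\ref{assump:smooth}, it is within $O(\delta)$ of one by Taylor's theorem.

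\emph{Case 2: $F'(\bz;\be)=0$ for all feasible $\be$, under Assumption~\ref{assump:convex}.} Take $\by$ in the interior of $C$. By~\eqref{eqn:max}, there is $\bg\in\partial F(\bz)$ with $\langle\bg,\by-\bz\rangle=0$, and $\langle\bg,\bx-\bz\rangle\leq0$ for all $\bx\in C$. An affine function with an interior maximum is constant, so $\bg=0$. Thus $\bz$ minimizes $F$ over $\Omega$, and (i) and (ii) apply.

If $G'(\bz;\be)=0$ for all feasible $\be$, then $G$ vanishes near $\bz$ in $C$ by (i). By (ii), $F$ is constant there. So (a) holds for any feasible $\be$, small $\delta$, and any two distinct points of $\Sigma_\delta$.

Otherwise choose a feasible $\be$ with $G'(\bz;\be)\neq0$, and take $r=q$ and $H=G$, which is one of the $\phi_i$. Since $\min_{\Sigma_\delta}G=G(\bz)=0$, condition (ii) gives~\eqref{eqn:model} with $\alpha_\delta=F(\bz)$ and $\beta_\delta=D_\delta^q$.

\emph{Case 3: $F'(\bz;\be)=0$ for all feasible $\be$, under Assumption~\ref{assump:smooth}.} The feasible directions contain an open subset of the unit sphere. Hence $\bz$ is a critical point, and some feasible $\be$ has $\kappa:=\be^T\nabla^2F(\bz)\be\neq0$. Take $r=2$ and $H(\bx)=\|\bx-\bz\|$. This is one of the $\phi_i$, and its chosen subgradient is $\be$.

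The other $\phi_i$ are smooth near $\bz$, so $h(\bz+t\be)=O(t^2)$. Thus $D_\delta$ is of exact order $\sqrt\delta$. For $\bz+\by\in\Sigma_\delta$ we have $\|\by\|-\langle\be,\by\rangle\leq\delta$, and hence
\begin{equation*}
\big\|\by-\|\by\|\be\big\|^2=2\|\by\|\big(\|\by\|-\langle\be,\by\rangle\big)\leq2\delta^{3/2}.
\end{equation*}
Taylor's theorem now gives $F(\bz+\by)-F(\bz)=\frac\kappa2\|\by\|^2+o(\delta)$. This is~\eqref{eqn:model} with $\alpha_\delta=F(\bz)$ and $\beta_\delta=\kappa D_\delta^2/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:second}}\label{sec:pf2}
\subsection{Additional notations}
Fix $\mu_0\in\cU$. For $\eta\in\RR^d$, let $\mu_\eta\in\cP(S)$ be the tilt $\mu_\eta(\ba)\propto\mu_0(\ba)e^{\langle\eta,\ba\rangle}$, and write $\EE_\eta$ for $\EE_{\mu_\eta}$. Let $\theta(\eta)$ be its mean and $M(\eta)$ its covariance. Then $M$ is the Jacobian matrix of $\theta$. Define
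\begin{equation*}
V(\eta)=\nabla F(\theta(\eta)),\qquad\sigma=\dv V=\tr\big(\nabla^2F(\theta)M\big),\qquad \mathcal Af=\langle V,\nabla f\rangle+\frac{\sigma}{4}f .
\end{equation*}
The function $\sigma$ is the quantity $\sigma_2$ of~\cite{MY}, evaluated at $\mu_\eta$. Since $\theta$ stays in the convex hull of $S$, $\sigma$ is bounded above and below by positive constant multiples of $\tr M$.

The field $V$ is bounded and $C^2$, so it generates a flow $\Phi_t$ for all $t\in\RR$. By Liouville's formula, the Jacobian determinant of $\Phi_t$ is
\begin{equation*}
J_t(\eta)=\exp\int_0^t\sigma(\Phi_s(\eta))\,ds ,
\end{equation*}
which is nondecreasing in $t$. We write $\|\cdot\|_2$ for the norm of $L^2(\RR^d)$.

\subsection{Main proof}
By Lemma~\ref{lm:bayes} below, $\|\mathcal Af\|_2$ controls the average gain of any estimator under the weight $f^2$. We construct weights for which this norm is small, while their mass over $\cU$ stays bounded below.

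Apply Lemma~\ref{lm:flow} to the open set $\{\eta:\mu_\eta\in\cU\}$, which contains $0$. We get a ball $B$ in this set and constants $\Lambda,\tau$. Take a nonzero smooth function $f_0\geq0$ with compact support in $B$, and define $f_t$ by
\begin{equation*}
f_t(\Phi_t(\eta))=J_t(\eta)^{-1/4}f_0(\eta).
\end{equation*}
This function is jointly $C^1$ in $t$ and its argument. Differentiating in $t$ gives $\partial_tf_t=-\mathcal Af_t$. A change of variables gives
\begin{equation*}
\|f_t\|_2^2=\int J_t^{1/2}f_0^2\,d\eta\leq\Lambda^{1/2}\|f_0\|_2^2 .
\end{equation*}
Moreover, $f_s$ and $f_t$ have disjoint supports when $|s-t|\geq\tau$.

For $L\geq1$, let $g_L=\int_{-L}^L(1-|t|/L)f_t\,dt$. It is $C^1$ and has compact support. Integration by parts in $t$ gives $\mathcal Ag_L=-L^{-1}\int_{-L}^L\operatorname{sign}(t)f_t\,dt$. When we expand the square, only pairs of times with $|s-t|<\tau$ contribute. Hence
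\begin{equation*}
\|\mathcal Ag_L\|_2^2\leq\frac{4\tau\Lambda^{1/2}\|f_0\|_2^2}{L}.
\end{equation*}
On the other hand $g_L\geq g_1\geq0$, so $\int_Bg_L^2\geq m_0:=\int_Bg_1^2>0$.

Fix $L$ with $4\|\mathcal Ag_L\|_2^2<\gamma m_0/2$. Let $T$ satisfy $\Delta(T,\mu)\leq-\gamma/n^2$ on $\cU$. In particular it has finite error at $\mu_0$. By Lemma~\ref{lm:bayes}, there is $n_0$, independent of $T$, such that for $n\geq n_0$,
\begin{equation*}
n^2\int\Delta(T,\mu_\eta)\,g_L(\eta)^2\,d\eta\geq-\frac{\gamma m_0}{2}.
\end{equation*}
The ball $B$ contributes at most $-\gamma m_0$ to the left side. Its complement must therefore contribute at least $\gamma m_0/2$. The theorem follows with
\begin{equation*}
\cK=\{\mu_\eta:\eta\in\operatorname{supp}g_L\},\qquad\gamma'=\frac{\gamma m_0}{2\|g_L\|_2^2}.
\end{equation*}
\qed

\subsection{Lemmas}
\begin{lemma}\label{lm:bayes}
Let $f\in C^1(\RR^d)$ have compact support. There are numbers $b_n\to4\|\mathcal Af\|_2^2$ such that every estimator $T$ with finite error at $\mu_0$ satisfies
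\begin{equation*}
n^2\int\Delta(T,\mu_\eta)f(\eta)^2\,d\eta\geq-b_n .
\end{equation*}
\end{lemma}

\begin{proof}
Averaging over the auxiliary randomness does not increase $\Delta$, so assume that $c$ is a real function on $S^n$. Write
\begin{equation*}
F(\bar\bx)-F(\theta(\eta))=\langle Q,\bar\bx-\theta(\eta)\rangle,\qquad Q(\bar\bx,\eta)=\int_0^1\nabla F\big((1-s)\theta(\eta)+s\bar\bx\big)\,ds .
\end{equation*}
The probability $p_\eta(X)$ of a sample satisfies $\nabla_\eta p_\eta=n(\bar\bx-\theta)p_\eta$. For each $X$, integration by parts in $\eta$ gives
\begin{equation*}
\int\big(F(\bar\bx)-F(\theta)\big)p_\eta f^2\,d\eta=-\frac1n\int p_\eta fZ\,d\eta,\qquad Z=2\langle Q,\nabla f\rangle+f\dv_\eta Q .
\end{equation*}
Multiply by $2c(X)$, sum over $X$, and use~\eqref{eqn:excess}. We obtain
\begin{equation*}
n^2\int\Delta(T,\mu_\eta)f^2\,d\eta=\int\EE_\eta\big[(ncf)^2-2ncfZ\big]\,d\eta\geq-\int\EE_\eta Z^2\,d\eta=:-b_n .
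\end{equation*}
As a function of $(\bar\bx,\eta)$, $Z$ is continuous and bounded, does not depend on $n$, and vanishes for $\eta$ outside the support of $f$. At $\bar\bx=\theta(\eta)$ we have $Q=V$ and $\dv_\eta Q=\sigma\int_0^1(1-s)\,ds=\sigma/2$, so $Z=2\mathcal Af$ there. The law of large numbers and dominated convergence give $b_n\to4\|\mathcal Af\|_2^2$.
\end{proof}

\begin{lemma}\label{lm:flow}
Every nonempty open set $O\subset\RR^d$ contains an open ball $B$ for which there are constants $\Lambda,\tau>0$ such that $J_t\leq\Lambda$ on $B$ for all $t\in\RR$, and $\Phi_t(B)\cap B=\emptyset$ for all $t\geq\tau$.
\end{lemma}

\begin{proof}
We may assume that $O$ is bounded. Since $V$ is bounded, $\int_OJ_t=\operatorname{vol}(\Phi_t(O))$ grows at most like $t^d$. So $\sum_{j\geq1}j^{-d-2}J_j$ is integrable over $O$, and it is finite at some $\eta_0\in O$. Write $\eta_t=\Phi_t(\eta_0)$ and $\theta_t=\theta(\eta_t)$. Then $\log J_t(\eta_0)$ grows at most logarithmically in $t$. Since $\dist(\theta,S)^2\leq\tr M$, and $\tr M$ is at most a constant times $\sigma$,
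\begin{equation}\label{eqn:average}
\frac1t\int_0^t\dist(\theta_s,S)^2\,ds\to0\qquad\text{as }t\to\infty .
\end{equation}

We have $\frac{d}{dt}F(\theta_t)=V^TMV\geq0$, so $F(\theta_t)$ converges. By~\eqref{eqn:average}, its limit equals $F(\ba)$ for some $\ba\in S$. The values of $F$ on $S$ are distinct, so for large $t$ the point $\theta_t$ stays a fixed distance away from $S\setminus\{\ba\}$. Hence~\eqref{eqn:average} also holds with $\|\theta_s-\ba\|$ in place of $\dist(\theta_s,S)$. Integrating $\dot\eta_s=\nabla F(\theta_s)$, we conclude that $\eta_t/t\to\nabla F(\ba)$.

Let $\rho=\max_{\ba'\neq\ba}\langle\nabla F(\ba),\ba'-\ba\rangle$, which is nonzero by Assumption~\ref{assump:second}. As $t\to\infty$, the distribution $\mu_{\eta_t}$ concentrates on the maximizers of $\langle\nabla F(\ba),\cdot\rangle$ over $S$. If $\rho>0$, this gives $\langle\nabla F(\ba),\theta_t-\ba\rangle\to\rho$. That is impossible, because the time average of $\|\theta_s-\ba\|^2$ tends to zero. So $\rho<0$.

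For $A>0$, consider the open set
\begin{equation*}
E_A=\{\eta:\langle\eta,\ba'-\ba\rangle<-A\ \text{ for all }\ba'\in S\setminus\{\ba\}\}.
\end{equation*}
On $E_A$, the mass of $\mu_\eta$ outside $\ba$ is at most a constant times $e^{-A}$. The same is then true of $\|\theta-\ba\|$ and $\tr M$. Fix $A$ so large that $\langle V,\ba'-\ba\rangle\leq\rho/2$ on $E_A$ for all $\ba'\neq\ba$. Then $\Phi_t(E_A)\subset E_{A+|\rho|t/2}$ for $t\geq0$.

Since $\eta_t/t\to\nabla F(\ba)$ and $\rho<0$, we have $\eta_{t_0}\in E_A$ for some $t_0>0$. By continuity, $\Phi_{t_0}(B)\subset E_A$ for a small ball $B\subset O$ around $\eta_0$. So $\sigma\circ\Phi_t$ decays exponentially as $t\to\infty$, uniformly on $B$. This bounds $J_t$ on $B$ for $t\geq0$, and $J_t\leq1$ for $t\leq0$. Finally, $E_{A'}$ is disjoint from the bounded set $B$ for all large $A'$, which gives $\tau$.
\end{proof}

\end{document}
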